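\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\size}{size}

\title{When are inductive conformal predictors admissible?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper asks whether the assumption of randomness (IID data)
  allows prediction sets whose expected size is uniformly smaller
  than that of inductive conformal prediction.
  The answer depends on the arithmetic of the significance level $\epsilon$
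  and the number $m$ of calibration examples.
  In regression with absolute or normalized residuals,
  and for $1\le\epsilon(m+1)\le m-1$,
  the smoothed inductive conformal predictor is admissible under randomness
  if and only if $\epsilon(m+1)$ is an integer.
  Under exchangeability it is admissible at all these levels.
  At the integer values from $2$ to $m-1$
  it stays admissible if efficiency is only compared for symmetric unimodal residuals,
  but not if it is only compared for symmetric log-concave ones:
  a single scale-equivariant interval predictor, valid for all IID data,
  is strictly shorter on average for every such distribution except the uniform.
  All results hold for finite samples.
  The improvements that we construct are numerically very small.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Inductive conformal predictors (ICPs), also known as split conformal predictors,
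are usually applied to data that are assumed to be IID.
This is the assumption of randomness.
Their validity only requires exchangeability,
and one would like to know whether the unused part of the assumption
can be exchanged for smaller prediction sets.
The universality results of \citet{Nouretdinov:2003} and \citet{Vovk:2026}
bound the possible gain without excluding it.

\citet{Vovk:2025} introduced inductive randomness predictors (IRPs),
which use the same nonconformity scores as ICPs
but only have to be valid under randomness.
He proved that every ICP is inadmissible,
in the sense that its p-values can be lowered.
His separation IRPs, however, lower them by less than $1/(m+1)$,
where $m$ is the number of calibration examples,
and he asked whether one can explain this by stronger negative results
or else construct better IRPs.
This paper does both.

Let us call the significance levels $K/(m+1)$, $K=1,\dots,m$, \emph{attainable}.
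At these levels a separation IRP outputs the same prediction sets as the ICP.
At the other levels it spends the probability of error
that the ICP leaves unused because of rounding.
The smoothed ICP spends all of it,
and so cannot be improved on every data sequence.
This leaves open the question of admissibility in the sense of statistical decision theory.
Is there a valid predictor whose prediction sets,
though sometimes larger,
have an \emph{expected} size that is no larger for any distribution
and smaller for some?

We will obtain three answers.
\begin{itemize}
\item
  At the attainable levels there is no such predictor (Theorem~\ref{thm:attainable}).
  This holds for a wide class of nonconformity measures in regression,
  and the competitor may use the calibration examples in any way,
  not only through their scores.
\item
  Between the attainable levels there is one, even for the smoothed ICP
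  (Theorem~\ref{thm:unattainable}).
  It is strictly better for every distribution of the scores
  that has full support and makes the expected size finite.
  Thus the smoothed ICP at level $10\%$ is admissible for $m=99$
  and inadmissible for $m=100$.
\item
  At the attainable levels other than the two extreme ones,
  a uniform improvement becomes possible
  if we keep validity for all distributions
  but compare efficiency over a smaller nonparametric class
  (Theorem~\ref{thm:concave}).
  The class covers Gaussian, Laplace, logistic, and Student residuals of every scale,
  and it cannot be enlarged to all symmetric unimodal residuals
  (Proposition~\ref{prop:unimodal}).
\end{itemize}

The closest earlier optimality results concern smaller classes of competitors.
\citet{Tibshirani:2026} show that conformal prediction based on the true conditional density
is optimal among the predictors valid under exchangeability.
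\citet{Hoff:2023} derives Bayes-optimal predictors among those with exact coverage;
in the nonparametric case they are conformal.
\citet{Polson:2026} compare the ICP with other rank-based rules.
The first two arguments apply the Neyman--Pearson lemma
separately to each bag (multiset) of $m+1$ examples.
This is not possible when coverage is only bounded below under randomness,
since a predictor can then err too often on some bags and make up for it on others.
Theorems~\ref{thm:unattainable} and~\ref{thm:concave} show that this freedom matters.

There are also classical precedents.
Admissibility of confidence sets in terms of coverage and expected size
was studied by \citet{Joshi:1969}.
\citet{Brown:1988} found that, for continuous distributions and an invariant loss,
the sample median is inadmissible for even sample sizes;
his problem involves neither a constraint of validity nor lengths.
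The device of improving on ranks by means of thresholds
that do not depend on the calibration data
is taken from \citet{Vovk:2025}.

Section~\ref{sec:definitions} gives the definitions,
Sections \ref{sec:attainable}--\ref{sec:shape} present the three answers,
and Sect.~\ref{sec:conclusion} lists some open questions.
The proofs of the main results are in Appendix~\ref{app:proofs}.

\section{Predictors and their admissibility}
\label{sec:definitions}

Examples $z=(x,y)$ belong to $\mathbf{Z}:=\mathbf{X}\times\mathbf{Y}$,
where the object space $\mathbf{X}$ and the label space $\mathbf{Y}$ are measurable spaces.
The size of a set of labels is given by a $\sigma$-finite measure $\lambda$ on $\mathbf{Y}$,
typically Lebesgue measure.
The proper training sequence is fixed throughout,
and so an inductive nonconformity measure is just a measurable function
$A:\mathbf{Z}\to[0,\infty)$.
The calibration examples are $z_1,\dots,z_m$,
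the test object with a postulated label is $z=(x,y)$,
and their scores are $\alpha_i:=A(z_i)$ and $\alpha:=A(z)$.

A \emph{predictor} is a measurable function $\phi:\mathbf{Z}^{m+1}\to[0,1]$;
its value $\phi(z_1,\dots,z_m,z)$ is the probability
of including $y$ in the prediction set for $x$.
For a probability measure $Q$ on $\mathbf{Z}$ with marginal $Q_{\mathbf{X}}$ on $\mathbf{X}$,
the coverage and the expected size of $\phi$ are
\[
  \cov(\phi,Q):=\int\phi\dd Q^{m+1},
  \qquad
  \size(\phi,Q):=\int\phi\dd(Q^m\times Q_{\mathbf{X}}\times\lambda).
\]
We call $\phi$ a \emph{randomness predictor at level $\epsilon$}
if $\cov(\phi,Q)\ge1-\epsilon$ for all $Q$.
It is an \emph{IRP} if, in addition,
it depends on the examples only via their scores
and does not depend on the order of the calibration examples.

Write $\epsilon(m+1)=K+\kappa$, where $K$ is an integer and $\kappa\in[0,1)$.
Break ties between the $m+1$ scores by attaching to them independent uniform tags,
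and let $N$ be the number of calibration scores above $\alpha$.
The \emph{smoothed ICP} $\phi_\epsilon$ \citep{Vovk:2022} includes $y$
with probability $0$ if $N<K$,
with probability $1-\kappa$ if $N=K$,
and with probability $1$ if $N>K$.
Its coverage is exactly $1-\epsilon$.
At an attainable level it coincides, apart from ties, with the ordinary ICP
\begin{equation}\label{eq:ICP}
  1_{\{\alpha\le T\}},
  \quad\text{where $T$ is the $K$th largest of $\alpha_1,\dots,\alpha_m$}.
\end{equation}

A predictor $\phi$ \emph{dominates} $\phi_\epsilon$ over a class $\mathcal{Q}$
if $\size(\phi,Q)\le\size(\phi_\epsilon,Q)$ for all $Q\in\mathcal{Q}$,
and it does so \emph{strictly} if one of these inequalities is strict.
We say that $\phi_\epsilon$ is \emph{admissible over $\mathcal{Q}$}
if no randomness predictor at level $\epsilon$ strictly dominates it over $\mathcal{Q}$.
The class $\mathcal{Q}$ only affects the comparison of sizes;
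validity is always required for all $Q$.
By default $\mathcal{Q}$ consists of all $Q$
under which the label has a conditional density,
i.e., $Q\ll Q_{\mathbf{X}}\times\lambda$.

Our conditions on $A$ are stated in terms of
\[
  V_x(t):=\lambda(\{y\mid A(x,y)\le t\}),
  \quad
  t\ge0.
\]
Let us call $A$ \emph{centred} if each $V_x$ is finite and continuous,
with $V_x(0)=0$ and $V_x(t)>0$ for $t>0$.
For example, $\|y-\hat y(x)\|_x$ is centred for any point predictor $\hat y$ with values in $\R^d$
and any norms $\|\cdot\|_x$ depending on the object.
So is $\bigl|\log(\hat F(y\mid x)/(1-\hat F(y\mid x)))\bigr|$
for any continuous and strictly increasing predictive distribution function $\hat F$.

Let us call $A$ \emph{homogeneous} if $V_x(t)=\sigma(x)t$ for some $\sigma(x)\in(0,\infty)$.
The absolute residual $|y-\hat y(x)|$ and the normalized residual $|y-\hat y(x)|/\hat\sigma(x)$
are homogeneous, as is $\|y-\hat y(x)\|_x^d$ in $\R^d$.
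For a homogeneous $A$, the expected size of an IRP is $\int\sigma\dd Q_{\mathbf{X}}$
times the expected Lebesgue measure of the set of accepted scores.
So when constructing IRPs we may work \emph{in the $\alpha$-space}:
there are no objects, $\mathbf{Y}=[0,\infty)$, $\lambda$ is Lebesgue measure, and $A(y)=y$.

For comparison, let us recall what happens under exchangeability
\citep[cf.][]{Tibshirani:2026}.
If $Q$ has a strictly decreasing density $q$ on $[0,\infty)$,
the expected size in the $\alpha$-space is $\int\phi/q(\alpha)\dd Q^{m+1}$.
Validity under exchangeability means that $\phi$ averages to at least $1-\epsilon$
over the orderings of each bag.
The cheapest way to achieve this is to accept the smallest scores in the bag.
Therefore, $\phi_\epsilon$ is optimal, and essentially uniquely so if its expected size is finite.
In particular, it is admissible under exchangeability at every level $\epsilon\ge1/(m+1)$.

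\section{Admissibility at the attainable levels}
\label{sec:attainable}

Our first result says that, at an attainable level,
the only way to match the ICP is to be the ICP.

\begin{theorem}\label{thm:attainable}
  Let $A$ be centred and $\epsilon=K/(m+1)$, where $K\in\{1,\dots,m\}$.
  If a randomness predictor $\phi$ at level $\epsilon$ dominates $\phi_\epsilon$,
  then $\phi=\phi_\epsilon$ almost everywhere with respect to $(P\times\lambda)^{m+1}$,
  for every probability measure $P$ on $\mathbf{X}$.
  In particular, the ICP is admissible.
\end{theorem}

The predictor $\phi$ is not assumed to be an IRP.
It may, e.g., refit the model on the calibration examples.
Since the proper training sequence is fixed,
the theorem does not say that splitting the training data is optimal.

The proof is given in Sect.~\ref{app:attainable}.
Its core is a pair of different priors,
one weighing the expected sizes and the other weighing the constraints of validity,
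for which the ICP is the unique Neyman--Pearson rule.
To pass to a general $A$,
we hide most of the probability at a sequence of very small and widely separated scales,
where a dominating predictor cannot afford any extra coverage.

The following corollary shows that the limitation of separation IRPs
noted in Sect.~\ref{sec:introduction} is shared
by all uniform improvements, even those that only hold on average.
A \emph{randomness p-predictor} is a measurable $\Pi':\mathbf{Z}^{m+1}\to[0,1]$
with $Q^{m+1}(\Pi'\le\epsilon)\le\epsilon$ for all $Q$ and $\epsilon$.
The conformal p-value is $\Pi:=(1+|\{i\mid\alpha_i\ge\alpha\}|)/(m+1)$.

\begin{corollary}\label{cor:p}
  Let $A$ be centred, and let $\Pi'$ be a randomness p-predictor
  such that $1_{\{\Pi'>\epsilon\}}$ dominates $\phi_\epsilon$ at each attainable level $\epsilon$.
  Then
  \[
    \Pi-\frac{1}{m+1}\le\Pi'\le\Pi
  \]
  almost everywhere with respect to each $(P\times\lambda)^{m+1}$.
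\end{corollary}

\begin{proof}
  By Theorem~\ref{thm:attainable},
  the sets $\{\Pi'>K/(m+1)\}$ and $\{\Pi>K/(m+1)\}$ coincide almost everywhere
  for $K=1,\dots,m$.
\end{proof}

\section{Inadmissibility between the attainable levels}
\label{sec:unattainable}

Between two attainable levels, the smoothed ICP is a mixture of two admissible predictors,
has exact coverage, and is admissible under exchangeability.
Nevertheless, it can be improved under randomness.

\begin{theorem}\label{thm:unattainable}
  Suppose $\epsilon(m+1)\in(1,m-1)$ is not an integer.
  In the $\alpha$-space, there is an IRP $\phi$ at level $\epsilon$ such that
  \[
    \size(\phi,Q)\le\size(\phi_\epsilon,Q)
  \]
  for every probability measure $Q$ on $[0,\infty)$.
  The inequality is strict whenever the support of $Q$ is $[0,\infty)$
  and the right-hand side is finite.
\end{theorem}

The IRP is given explicitly in Sect.~\ref{app:unattainable}.
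It modifies $\phi_\epsilon$ when the test score and two calibration scores
fall in the same window, chosen in advance.
The modification is designed so that the gain in coverage and the saving in size
are both mixtures of squares of linear functionals of $Q$.
This is where independence is used:
for IID scores $\E[f(\alpha_1)f(\alpha_2)]$ is a square,
while for exchangeable scores it can be negative.
The resulting prediction sets need not be intervals.

\begin{corollary}\label{cor:iff}
  Let $A$ be homogeneous and $1\le\epsilon(m+1)\le m-1$.
  The smoothed ICP at level $\epsilon$ is admissible
  if and only if $\epsilon(m+1)$ is an integer.
\end{corollary}

\begin{proof}
  Combine Theorems~\ref{thm:attainable} and~\ref{thm:unattainable}.
  For a strict inequality in the non-integer case,
  take a constant object $x$ and the conditional density $\exp(-A(x,y))/\sigma(x)$,
  which makes the scores exponential.
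\end{proof}

\section{Log-concave and unimodal residuals}
\label{sec:shape}

The densities used in the proof of Theorem~\ref{thm:attainable} are very irregular.
In this section we will see that, at a typical attainable level,
the familiar models of noise are not enough to make the ICP admissible.

We work in the $\alpha$-space.
Let $\mathcal{U}$ be the class of distributions with a non-increasing density $q$ on $(0,\infty)$;
these are the distributions of the absolute values of symmetric unimodal residuals with a density.
Let $\mathcal{L}\subseteq\mathcal{U}$ consist of those for which $s\mapsto q(\e^s)$ is log-concave.
The class $\mathcal{L}$ covers all symmetric log-concave residuals.
It also covers Student's distributions
and the densities proportional to $\exp(-|t|^\beta)$, $\beta>0$,
and it is closed under scaling.

Fix $K\in\{2,\dots,m-1\}$ and set $\delta:=10^{-4}$, $L:=100$, and $h_0:=1/(5m)$.
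The \emph{rounding IRP} outputs the interval $[0,T^*]$,
where $T^*$ is obtained from the conformal threshold $T$ in \eqref{eq:ICP} as follows.
\begin{enumerate}
\item
  Draw $h$ uniformly from $(0,h_0)$,
  and let $u$ range over a uniformly shifted grid in $\R$ with step $h$.
  Each grid point defines two cells at the ends of the window $[\e^{u-h},\e^u)$,
  \[
    I:=[\e^{u-h},\e^{u-h+\delta h}),
    \qquad
    J:=[\e^{u-\delta h},\e^u).
  \]
  The ratio of their lengths is $\rho:=\e^{(1-\delta)h}$.
\item
  Call the window \emph{active} if two calibration scores are in $I\cup J$,
  $K-1$ of them are at least $\e^{u+Lh}$,
  and the other $m-K-1$ are less than $\e^{u-h}$.
  An active window contains $T$, so there is at most one.
\item
  If there is an active window, move $T$:
  \begin{itemize}
  \item
    to the right end of $I$ with probability $1/2$, if both scores are in $I$;
  \item
    to the left end of $J$ with probability $1/(2\rho^2)$, if one score is in each cell;
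  \item
    to the right end of $J$ with probability $1/\rho^3$, if both scores are in $J$.
  \end{itemize}
  In all other cases $T^*:=T$.
\end{enumerate}
This rule is scale-equivariant (in distribution)
and uses no information about the distribution of the scores.

\begin{theorem}\label{thm:concave}
  Let $\epsilon=K/(m+1)$, where $2\le K\le m-1$.
  The rounding IRP has coverage at least $1-\epsilon$
  for every probability measure $Q$ on $[0,\infty)$.
  For every $Q\in\mathcal{L}$ we have $\E T^*\le\E T$,
  and the inequality is strict unless $Q$ is uniform or $\E T=\infty$.
\end{theorem}

See Sect.~\ref{app:concave} for a proof.
Suppose, e.g., that the labels are $\hat y(x)$ plus independent Gaussian noise with mean zero.
By the argument at the end of Sect.~\ref{sec:definitions},
the ICP based on $|y-\hat y(x)|$ is the best predictor
that uses $m$ examples and is valid under exchangeability,
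even among those that know the variance.
The rounding IRP is strictly better for every variance, without knowing it.

The exception for uniform distributions is unavoidable.
If $Q$ is uniform on $[0,b]$, every predictor has $\size(\phi,Q)\ge b\cov(\phi,Q)$,
with equality for the ICP.
The next proposition, proved in Sect.~\ref{app:unimodal},
shows that we can neither replace $\mathcal{L}$ by $\mathcal{U}$
nor extend the range of $K$.

\begin{proposition}\label{prop:unimodal}
  In the $\alpha$-space,
  the ICP at level $K/(m+1)$ is admissible over $\mathcal{U}$ for all $K\in\{1,\dots,m\}$.
  It is admissible over $\mathcal{L}$ if and only if $K\in\{1,m\}$.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

For absolute and normalized residuals we now know
when the assumption of randomness permits a uniform improvement
on smoothed inductive conformal prediction.
It does not if $\epsilon(m+1)$ is an integer,
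and otherwise (for $1<\epsilon(m+1)<m-1$) it does.
For log-concave residuals it permits one even at the attainable levels,
apart from the two extreme ones.

Our dominating IRPs are randomized, their constants have not been optimized,
and their gains are too small to recommend them in practice.
It would be interesting to find the largest gain
compatible with never being worse than the ICP,
and to know whether the prediction sets in Theorem~\ref{thm:unattainable} can be made intervals.
Theorem~\ref{thm:attainable} does not cover classification,
or scores whose infimum over the labels depends on the object,
as in the usual form of conformalized quantile regression.
Which ICPs are admissible in those cases?

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Two priors}
\label{app:priors}

Both admissibility results rest on the following lemma.
Its proof combines two classical ideas:
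sequences with rapidly growing ratios are moment sequences \citep[cf.][]{Boas:1939},
and random monotone functions can be built from independent multiplicative jumps
\citep[cf.][]{Doksum:1974}.

\begin{lemma}\label{lem:priors}
  Let $1\le K\le j$ and $b>0$.
  There are random non-increasing functions $q,q':[0,b]\to(0,1]$ such that,
  for all $\alpha_1,\dots,\alpha_j,\alpha\in[0,b]$, the functions
  \[
    \mu:=\E\prod_{i=1}^j q(\alpha_i),
    \qquad
    \nu:=\E\Bigl(q'(\alpha)\prod_{i=1}^j q'(\alpha_i)\Bigr)
  \]
  satisfy $\operatorname{sign}(\nu-\mu)=\operatorname{sign}(T_j-\alpha)$,
  where $T_j$ is the $K$th largest of $\alpha_1,\dots,\alpha_j$.
\end{lemma}

\begin{proof}
  Let $e_1>\dots>e_n$ be positive integers,
  $r_i:=36^{-e_i}$, $s_0:=1$, and $s_i:=r_1\cdots r_i$.
  We first check that $s_0,\dots,s_n$ are the moments of a probability measure on $(0,1)$.
  Set $u_0:=r_1/6$ and $u_i:=6r_i$ for $i=1,\dots,n$.
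  Then $u_i/r_l\le1/6$ for $l>i$ and $r_l/u_i\le1/6$ for $l\le i$.
  Hence the positive numbers $a_{ki}:=u_i^{k-i}s_i/s_k$, $0\le k,i\le n$,
  satisfy $a_{kk}=1$ and $a_{ki}\le6^{-|k-i|}$,
  so that $\sum_{i\ne k}a_{ki}\le2/5$.
  The map $(w_k)\mapsto(1-\sum_{i\ne k}a_{ki}w_i)$ is a contraction of $[0,1]^{n+1}$ into itself.
  For its fixed point,
  the measure with masses $w_is_iu_i^{-i}$ at the points $u_i$
  has $k$th moment $s_k\sum_i a_{ki}w_i=s_k$.

  Apply this with $n:=j+1$ and $e_i:=3^{j+1-i}$,
  obtaining a measure $\pi'$ with moments $s_0>\dots>s_{j+1}$.
  Deleting $s_K$ from this sequence amounts to replacing the two exponents $e_K,e_{K+1}$ by their sum.
  The exponents remain strictly decreasing,
  since $e_K+e_{K+1}=4\cdot3^{j-K}<9\cdot3^{j-K}$.
  So there is also a probability measure $\pi$ on $(0,1)$
  whose $k$th moment is $s_k$ for $k<K$ and $s_{k+1}$ for $K\le k\le j$.

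  Take a Poisson process on $[0,b]\times(0,1)$ with intensity $\mathrm{d}t\,\pi(\mathrm{d}u)$,
  and let $q(a)$ be the product of $u$ over its points $(t,u)$ with $t<a$.
  Define $q'$ in the same way from $\pi'$.
  Set $N(t):=|\{i\le j\mid\alpha_i>t\}|$,
  and notice that $N(t)\ge K$ if and only if $t<T_j$.
  The exponential formula for Poisson processes gives
  \[
    \mu=\exp\int_0^b\bigl(s_{N(t)+1_{\{t<T_j\}}}-1\bigr)\dd t,
    \qquad
    \nu=\exp\int_0^b\bigl(s_{N(t)+1_{\{t<\alpha\}}}-1\bigr)\dd t.
  \]
  Thus $\nu$ is strictly decreasing in $\alpha$ and equals $\mu$ at $\alpha=T_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:attainable}}
\label{app:attainable}

Since $A$ is centred, ties between scores form a null set,
and we may take $\phi_\epsilon$ to be \eqref{eq:ICP}.
We may also assume that $\phi$ is symmetric in the calibration examples.
Indeed, symmetrization changes neither coverage nor size,
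and if the symmetrization equals the $\{0,1\}$-valued function $\phi_\epsilon$, so does $\phi$.
Set $D:=\phi-\phi_\epsilon$, so that
\begin{equation}\label{eq:sign}
  D\le0\text{ if }\alpha\le T,
  \qquad
  D\ge0\text{ if }\alpha>T.
\end{equation}

Fix $P$ and $b>0$, and let $\Lambda$ be the restriction of $P\times\lambda$ to $\{A\le b\}$.
It suffices to show that $\int|D|\dd\Lambda^{m+1}=0$.
Conditioning $P$ on $\{x\mid V_x(b)\le C\}$, where $C\ge1$ is arbitrarily large,
we may assume that $V_x(b)\le C$ for $P$-almost all $x$.
Then $\Lambda(\mathbf{Z})\le C$, each set $\{A=t\}$ is $\Lambda$-null,
and $\Lambda(A\le t)\to0$ as $t\to0$.

Call a probability measure $Q$ on $\mathbf{Z}$ \emph{suitable}
if $Q\ll\Lambda$ and $Q_{\mathbf{X}}=P$.
Under a suitable $Q$, the ICP only accepts scores in $[0,b]$.
Validity and domination therefore imply
\begin{equation}\label{eq:constraints}
  \int D\dd Q^{m+1}\ge0,
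  \qquad
  \int D\dd(Q^m\times\Lambda)\le0.
\end{equation}
For $t\in(0,b]$, let $U_t$ be the suitable measure
with density $1_{\{A\le t\}}/V_x(t)$ with respect to $\Lambda$.
Notice that $\Lambda\le CU_b$.

\paragraph{Step 1: small scores force small prediction sets.}
Let $M$ be suitable and $j<K$.
We claim that
\begin{equation}\label{eq:small}
  \lim_{t\to0}\sup_R\int\phi\dd(M^j\times R^{m-j}\times\Lambda)=0,
\end{equation}
where $R$ ranges over the suitable measures concentrated on $\{A\le t\}$.
Apply the second inequality in \eqref{eq:constraints} to $Q:=\eta M+(1-\eta)R$.
We have $T\le t$ unless at least $K$ calibration examples come from $M$, and so
\[
  \eta^j(1-\eta)^{m-j}\int\phi\dd(M^j\times R^{m-j}\times\Lambda)
  \le
  \Lambda(A\le t)+2^m\eta^KC.
\]
Letting $t\to0$ and then $\eta\to0$ proves \eqref{eq:small}.
The same argument applies to $\phi_\epsilon$ in place of $\phi$.
Moreover, the last factor $\Lambda$ in \eqref{eq:small} can be replaced by $M$,
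since $\phi\le1$ and $\mathrm{d}M/\mathrm{d}\Lambda$ is integrable.

\paragraph{Step 2: no extra coverage at separated scales.}
We construct suitable measures $R_n$, concentrated on $\{A\le1/n\}$, such that
\begin{equation}\label{eq:dust}
  \int\max(D,0)\dd\bigl((\Lambda+R_n)^m\times R_n\bigr)\to0
  \quad\text{as }n\to\infty.
\end{equation}
For a given $n$, choose successively $b=t_0>t_1>\dots>t_n>0$, with $t_1\le1/n$,
so that for each $i\in\{1,\dots,n\}$:
\begin{itemize}
\item[(i)]
  $U_{t_k}(A\le t_i)\le1/n$ for all $k<i$;
\item[(ii)]
  $\int\phi\dd(U_{t_{k_1}}\times\dots\times U_{t_{k_m}}\times U_{t_i})\le1/n$
  whenever all of $k_1,\dots,k_m$ differ from $i$
  and fewer than $K$ of them are less than $i$.
\end{itemize}
Condition (i) holds if $t_i$ is small enough.
Condition (ii) is vacuous for $i=n$,
and for $i<n$ it holds if $t_{i+1}$ is small enough, whatever the later choices.
To see this, let $M$ be the average of $U_{t_0},\dots,U_{t_i}$
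and $R$ the average of $U_{t_{i+1}},\dots,U_{t_n}$.
Each factor in (ii) is at most $(n+1)M$ or $(n+1)R$,
and Step~1 is uniform in $R$.

Set $R_n:=\frac1n\sum_{i=1}^nU_{t_i}$.
Draw the calibration examples from $(U_b+R_n)/2$ and the test example from $R_n$
by first drawing the indices $k_1,\dots,k_m$ and $i$ of their components.
The probability that some $k_l$ equals $i$ is at most $m/n$.
Suppose none does.
If at least $K$ of them are less than $i$,
then by (i) we have $\phi_\epsilon=1$, and so $D\le0$, except with probability at most $m/n$.
Otherwise (ii) applies.
Hence the mean of $\max(D,0)$ is at most $2m/n$,
and \eqref{eq:dust} follows from $\Lambda+R_n\le C(U_b+R_n)$.

\paragraph{Step 3: induction.}
This step is a limiting form of the stepwise Bayes method \citep{Hsuan:1979}.
Set $\Lambda_{j,n}:=\Lambda^j\times R_n^{m-j}\times\Lambda$.
We show by induction in $j=0,\dots,m$ that
\begin{equation}\label{eq:induction}
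  \int|D|\dd\Lambda_{j,n}\to0
  \quad\text{as }n\to\infty.
\end{equation}
For $j=m$ this is our goal, and for $j<K$ it follows from Step~1 with $M:=U_b$.

Let $j\ge K$, and suppose \eqref{eq:induction} holds for all smaller indices.
For a measurable $q:[0,b]\to[0,1]$ and $\eta\in(0,1/C)$, define
\[
  c(x):=\int_{\{y\mid A(x,y)\le b\}}q(A(x,y))\,\lambda(\mathrm{d}y),
  \qquad
  Q:=\eta\,q(A)\,\Lambda+(1-\eta c(x))\,R_n.
\]
This $Q$ is suitable.
Expand both integrals in \eqref{eq:constraints}
according to the component of $Q$ from which each example comes.
In the first integral,
the terms in which the test example comes from the second component
are bounded above by $o(1)$ as $n\to\infty$, by \eqref{eq:dust}.
Among the remaining terms of either integral,
those with fewer than $j$ calibration examples from the first component
are $o(1)$ by the inductive assumption.
Therefore,
\begin{align*}
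  \binom mj\eta^{j+1}\int D\,q(\alpha)\prod_{i=1}^jq(\alpha_i)\dd\Lambda_{j,n}
  +O(\eta^{j+2})+o(1)&\ge0,\\
  \binom mj\eta^{j}\int D\prod_{i=1}^jq(\alpha_i)\dd\Lambda_{j,n}
  +O(\eta^{j+1})+o(1)&\le0,
\end{align*}
where the constants in $O(\cdot)$ do not depend on $n$.
Letting $n\to\infty$ and then $\eta\to0$,
we see that the lower limit of the first of these two integrals is nonnegative
and the upper limit of the second is nonpositive.

Now average the first integral over the random function $q'$ of Lemma~\ref{lem:priors}
and the second over the random function $q$.
All these integrals are uniformly bounded, so Fatou's lemma gives
\[
  \liminf_{n\to\infty}\int D\,(\nu-\mu)\dd\Lambda_{j,n}\ge0.
\]
Outside a set of $\Lambda_{j,n}$-measure $o(1)$,
the scores $\alpha_1,\dots,\alpha_j$ exceed $1/n$, and then $T=T_j$.
In this case \eqref{eq:sign} and Lemma~\ref{lem:priors} give
$D\,(\nu-\mu)=-|D|\,|\nu-\mu|$.
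Hence $\int|D|\,|\nu-\mu|\dd\Lambda_{j,n}\to0$.
For each $\xi>0$,
\[
  \int|D|\dd\Lambda_{j,n}
  \le
  \frac1\xi\int|D|\,|\nu-\mu|\dd\Lambda_{j,n}
  +\Lambda^{j+1}(|\nu-\mu|<\xi).
\]
Since $\nu\ne\mu$ almost everywhere with respect to $\Lambda^{j+1}$,
this proves \eqref{eq:induction}.
\qed

\subsection{Proof of Theorem~\ref{thm:unattainable}}
\label{app:unattainable}

Here $1\le K\le m-2$ and $0<\kappa<1$.
We write $\prec$ for the order of the scores after ties have been broken by the tags.

\paragraph{A function of three scores.}
Let $g(t):=t^2(1-t)^2$ and $\gamma(t):=g'(t)=2t(1-t)(1-2t)$ on $[0,1]$,
both extended by zero.
We construct a function $D(u,v;w)$ of tagged scores in $(0,1)$,
defined for $u\prec v$ and extended symmetrically in $u,v$,
with the following properties:
\begin{itemize}
\item[(a)]
  $|D|\le2000$, and $D(u,v;w)\ge0$ if $u\prec v$ and $w\prec v$;
\item[(b)]
  $\int_0^1D(u,v;w)\dd w=\gamma(u)\gamma(v)$;
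\item[(c)]
  if $u\prec v\prec w$, then
  \[
    D(v,w;u)+D(u,w;v)+D(u,v;w)=-384f_u(v)f_u(w),
  \]
  where $f_u(v):=1-2(v-u)/(1-u)$.
\end{itemize}

For $0<u<1$ and $u\le v\le1$ set
\begin{align*}
  \ell(u)&:=\frac{u^2(1-u)}{u^2+(1-u)^2}\in[u^2(1-u),1-u],\\
  \theta(u,v)&:=\frac{4(1-u)^3}{\ell(u)}\max\left(1-\frac{v-u}{\ell(u)},0\right),\\
  R(u,v)&:=\gamma(u)\gamma(v)-u^4\theta(u,v)+8u^3(1-v)^3.
\end{align*}
Then $\int_u^1\theta(u,v)\dd v=2(1-u)^3$ and $0\le u^3\theta(u,v)\le4$.
Clearly $R(u,1)=0$,
and $R(u,u)=0$ because $(1-2u)^2+2u(1-u)=u^2+(1-u)^2$.
Besides,
\[
  \int_u^1R(u,v)\dd v
  =
  -\gamma(u)g(u)-2u^4(1-u)^3+2u^3(1-u)^4
  =
  0.
\]
The three terms of $R(u,v)$ are Lipschitz in $v$ with constants at most $4$, $4$, and $24$.
Consequently, $r_u(t):=R(u,u+t(1-u))/(1-u)$, $t\in[0,1]$, satisfies
\begin{equation}\label{eq:r}
  \int_0^1r_u(t)\dd t=0,
  \qquad
  |r_u(t)|\le32\min(t,1-t)\le64t(1-t).
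\end{equation}

For $v,w\succ u$, put $t:=(v-u)/(1-u)$ and $s:=(w-u)/(1-u)$, and define
\begin{align*}
  k^0_u(v,w)&:=
  \begin{cases}
    2s(1-t)&\text{if }w\prec v\\
    -(1-2s)(1-2t)-2t(1-s)&\text{if }v\prec w,
  \end{cases}\\
  k_u(v,w)&:=384k^0_u(v,w)+6s(1-s)r_u(t)-6t(1-t)r_u(s).
\end{align*}
The integral of $k^0_u$ over $s\in(0,1)$ is
$t^2(1-t)+t(1-t)(1-2t)-t(1-t)^2=0$.
Together with \eqref{eq:r}, this gives $\int_u^1k_u(v,w)\dd w=R(u,v)$.
By \eqref{eq:r}, the last two terms of $k_u$ add up to at most $768s(1-s)t(1-t)$ in absolute value.
Hence $k_u(v,w)\ge0$ for $w\prec v$, and $|k_u|\le1200$.
Those two terms are antisymmetric in $v,w$, and so
$k_u(v,w)+k_u(w,v)=-384f_u(v)f_u(w)$.

Finally, for $u\prec v$ set
\[
  D(u,v;w):=
  \begin{cases}
    4w^3\theta(u,v)&\text{if }w\prec u\\
    k_u(v,w)&\text{if }u\prec w\prec v\\
    k_u(v,w)-4u^3\theta(v,w)&\text{if }v\prec w.
  \end{cases}
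\]
Property (a) follows from the bounds above.
The integral in (b) is $u^4\theta(u,v)+R(u,v)-8u^3(1-v)^3=\gamma(u)\gamma(v)$.
In (c) the two terms involving $\theta$ cancel, leaving $k_u(w,v)+k_u(v,w)$.

\paragraph{The predictor.}
Fix $c>0$ and the window $W:=(c,c+1)$.
Suppose that $K$ calibration scores are at least $c+1$,
two of them, $c+u\prec c+v$, are in $W$,
the other $m-K-2$ are at most $c$,
and the test score $c+w$ is in $W$.
In this situation $\phi_\epsilon$ includes the test label
with probability $1$ if $w\prec v$ and with probability $1-\kappa$ if $v\prec w$.
Let $\phi^c$ subtract $\eta D(u,v;w)$ from this probability,
where $\eta:=\min(\kappa,1-\kappa)/2000$,
and let it agree with $\phi_\epsilon$ in all other situations.
By (a), $\phi^c$ takes values in $[0,1]$.

For any $Q$, set
\[
  p_c:=\frac{m!}{2\,K!\,(m-K-2)!}\,Q([0,c])^{m-K-2}\,Q([c+1,\infty))^K,
\]
and let $\tilde Q$ be the distribution of a tagged score,
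restricted to $W$ and shifted to $(0,1)$.
By (c),
\begin{align*}
  \cov(\phi^c,Q)-(1-\epsilon)
  &=
  -\eta p_c\int D\dd\tilde Q^3\\
  &=
  384\eta p_c\int\left(\int_{v\succ u}f_u(v)\,\tilde Q(\mathrm{d}v)\right)^2\tilde Q(\mathrm{d}u)
  \ge0.
\end{align*}
By (b),
\[
  \size(\phi^c,Q)
  =
  \size(\phi_\epsilon,Q)-\eta p_c\left(\int\gamma(\alpha-c)\,Q(\mathrm{d}\alpha)\right)^2.
\]

Let $\phi$ be a mixture of the $\phi^c$, with positive weights, over all rational $c>0$.
It is an IRP at level $\epsilon$ whose expected size never exceeds that of $\phi_\epsilon$.
If the support of $Q$ is $[0,\infty)$, then $p_c>0$ for all $c>0$.
The function $c\mapsto\int g(\alpha-c)\,Q(\mathrm{d}\alpha)$
is then positive and continuously differentiable, and it tends to $0$ as $c\to\infty$.
So its derivative $-\int\gamma(\alpha-c)\,Q(\mathrm{d}\alpha)$ is non-zero at some rational $c>0$,
which gives the strict inequality.
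\qed

\subsection{Proof of Theorem~\ref{thm:concave}}
\label{app:concave}

Set $F(s):=Q([0,\e^s))$, $\bar F:=1-F$, $H:=\bar F^{K-1}$, and
\[
  p(u,h):=\frac{m!}{2\,(K-1)!\,(m-K-1)!}\,F(u-h)^{m-K-1}H(u+Lh).
\]

\paragraph{Validity.}
Fix the grid and break ties by tags.
The test score is below $T$ with probability exactly $1-\epsilon$.
The first move covers, in addition, a test score in $I$
that is above both calibration scores in $I$,
and the third move does the same in $J$.
The second move can only lose a test score in $J$ that is below the calibration score in $J$.
Hence the contribution of a window to the change in coverage is at least $p(u,h)$ times
\[
  \frac12\cdot\frac{Q(I)^3}{3}
  -\frac{1}{2\rho^2}\cdot2Q(I)\frac{Q(J)^2}{2}
  +\frac{1}{\rho^3}\cdot\frac{Q(J)^3}{3}
  =
  \frac16\left(Q(I)-\frac{Q(J)}{\rho}\right)^2\left(Q(I)+\frac{2Q(J)}{\rho}\right),
\]
which is nonnegative for every $Q$.

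\paragraph{The effect of one window on the length.}
Let $Q\in\mathcal{L}$ have density $q$, and assume $\E T<\infty$,
since otherwise there is nothing to prove.
The function $g(s):=q(\e^s)$ is positive and continuous on an interval $(-\infty,s^*)$,
$s^*\le\infty$, and vanishes to the right of $s^*$.
As $K\ge2$, only the windows with $u<s^*$ can have $p(u,h)>0$.

For such a window, let $a$ be the length of $I$,
and let $g_1\ge g_2\ge g_3\ge g_4$ be the values of $q$ at the four ends of $I$ and $J$,
from left to right.
Bounding $q$ in each cell by these values,
we see that the contribution of the window to $\E(T^*-T)$ is at most $p(u,h)$ times
\[
  \frac12\cdot\frac{g_1^2a^3}{3}
  -\frac{1}{2\rho^2}\cdot2g_2a\cdot\frac{g_4(\rho a)^2}{2}
  +\frac{1}{\rho^3}\cdot\frac{g_3^2(\rho a)^3}{3}
  =
  \frac{a^3}{6}\Delta,
\]
where
\[
  \Delta
  :=
  g_1^2-3g_2g_4+2g_3^2
  =
  (g_1^2-g_2^2)+3g_2(g_3-g_4)-(g_2-g_3)(2g_3-g_2).
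\]
We always have $\Delta\le3(g_1^2-g_4^2)$.
If $g_4\ge\frac23g_1$, then $g_2\le g_3+g_4$ and $2g_3-g_2\ge(g_2+g_3)/5$, so that
\begin{equation}\label{eq:mild}
  \Delta\le3(g_1^2-g_2^2)-\tfrac15(g_2^2-g_3^2)+3(g_3^2-g_4^2).
\end{equation}

Let $M$ be the non-atomic measure $-\mathrm{d}(g^2)$ on $(-\infty,s^*)$.
For $s<s^*$ set
\[
  \tau(s):=\sup\{t\in[0,h_0]\mid g(s+t)\ge\tfrac23g(s)\}>0.
\]
By log-concavity, $g(s+h)/g(s)$ is non-increasing in $s$.
So \eqref{eq:mild} holds as soon as $h<\tau(s)$ for some $s\in[u-h,u]$.
The two bounds on $\Delta$ can therefore be combined into
\begin{equation}\label{eq:Delta}
  \Delta\le\int_{u-h}^u\chi(s,u,h)\,M(\mathrm{d}s),
\end{equation}
where $\chi:=-1/5$ if $\e^s$ lies between the two cells and $h<\tau(s)$,
and $\chi:=3$ otherwise.

\paragraph{Averaging over the windows.}
Averaging a sum over the grid with respect to its shift gives $h^{-1}\int\mathrm{d}u$.
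Thus
\begin{equation}\label{eq:total}
  \E(T^*-T)
  \le
  \frac{1}{6h_0}\int_0^{h_0}\frac{\mathrm{d}h}{h}\int_{-\infty}^{s^*}p(u,h)\,a^3
  \int_{u-h}^u\chi\,M(\mathrm{d}s)\dd u.
\end{equation}
This integral converges absolutely.
Indeed, the inner integral of $|\chi|$ is at most $3g_1^2$,
and we have $a\le h\e^u$
and $ag_1\le Q([\e^{u-h}/2,\e^{u-h}])\le\bar F(u-1)$;
it remains to use $\int\e^u\bar F(u)^K\dd u\le\E T<\infty$.

Since $q$ is non-increasing, $F(s-t)\ge\e^{-t}F(s)$ for $t\ge0$.
Also, $a=\e^{u-h}(\e^{\delta h}-1)$.
Hence, for $s\in[u-h,u]$,
\[
  F(u-h)^{m-K-1}a^3
  =
  \omega\,F(s)^{m-K-1}\e^{3s}\delta^3h^3,
  \quad\text{where }
  \omega\in[\e^{-mh},\e^{3\delta h}]\subseteq[\tfrac12,2].
\]
By Fubini's theorem, the right-hand side of \eqref{eq:total} is a positive constant times
\[
  \int F(s)^{m-K-1}\e^{3s}\Psi(s)\,M(\mathrm{d}s),
  \qquad
  \Psi(s):=\int_0^{h_0}h^2\int_s^{s+h}\omega\chi H(u+Lh)\dd u\dd h.
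\]
The measure $M$ vanishes only if $Q$ is uniform.
So it suffices to prove that $\Psi(s)<0$ for each $s<s^*$.

Fix $s$, and set $\tau:=\tau(s)$ and $G:=\int_0^\tau h^3H(s+2Lh)\dd h>0$.
For $u\in[s,s+h]$ we have $H(s+2Lh)\le H(u+Lh)\le H(s+Lh)$,
and the set of such $u$ for which $\e^s$ is in one of the cells has length $2\delta h$.
Therefore,
\begin{equation}\label{eq:Psi}
  \Psi(s)
  \le
  -\frac{1-2\delta}{10}G
  +12\delta\int_0^\tau h^3H(s+Lh)\dd h
  +6\int_\tau^{h_0}h^3H(s+Lh)\dd h.
\end{equation}
Substituting $2h$ for $h$ shows that the second term is at most $192\delta G<0.02G$.

The third term is zero unless $\tau<h_0$.
In that case log-concavity gives $g(s'+t)\le\frac23g(s')$ for all $s'\ge s$ and $t>\tau$.
Since $\bar F(s')=\int_{s'}^\infty g(v)\e^v\dd v$, letting $t\downarrow\tau$ yields
\[
  \bar F(s'+\tau)\le\tfrac23\e^{\tau}\bar F(s')\le\tfrac34\bar F(s'),
  \quad
  s'\ge s.
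\]
The same inequality holds for $H$, as $K\ge2$.
Hence $H(s+L\tau v)\le(3/4)^{Lv-2}H(s+\tau)$ for $v\ge1$,
and the third term in \eqref{eq:Psi} is at most
\[
  6\tau^4H(s+\tau)\int_1^\infty v^3(3/4)^{100v-2}\dd v
  \le
  10^{-12}\tau^4H(s+\tau).
\]
Here we used $v^3\le\e^{3(v-1)}$, $100\log(4/3)>28$, and $(3/4)^{98}<10^{-12}$.
On the other hand, restricting the integral defining $G$ to $h\le\tau/(2L)$ gives
$G\ge\tau^4H(s+\tau)/(64\cdot10^8)$.
So the third term is at most $0.01G$, and $\Psi(s)\le-0.06G<0$.
\qed

\subsection{Proof of Proposition~\ref{prop:unimodal}}
\label{app:unimodal}

Let a randomness predictor $\phi$ at level $\epsilon=K/(m+1)$
dominate $\phi_\epsilon$ over $\mathcal{Q}$,
where $\mathcal{Q}$ is $\mathcal{U}$ or $\mathcal{L}$.
Set $D:=\phi-\phi_\epsilon$ and fix $b>0$.
It suffices to show that $D=0$ almost everywhere on $[0,b]^{m+1}$;
all integrals below are over this cube.

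Validity gives $\int D\,q'(\alpha)\prod_iq'(\alpha_i)\ge0$
for every bounded measurable $q'\ge0$ on $[0,b]$.
Domination gives $\int D\prod_iq(\alpha_i)\le0$
whenever $q$, extended by zero, is proportional to a density in $\mathcal{Q}$.
If $\nu$ and $\mu$ are bounded mixtures of products of the first and second kinds, respectively,
then $\int D\,(\nu-\mu)\ge0$.
In view of \eqref{eq:sign}, we are done if $\nu-\mu$ has the sign of $T-\alpha$ almost everywhere.
For $\mathcal{Q}=\mathcal{U}$, Lemma~\ref{lem:priors} with $j:=m$ provides such $\mu$ and $\nu$.

Now let $\mathcal{Q}=\mathcal{L}$.
This class contains the densities proportional to $\e^{-t}1_{\{t\le c\}}$, $c>0$.
Write $\Sigma:=\alpha_1+\dots+\alpha_m$.
For $K=1$ we have $T=\max_i\alpha_i$, and we take
\[
  \mu:=\e^{-\Sigma}\e^{-T}(b-T),
  \qquad
  \nu:=\e^{-\Sigma-\alpha}(b-\max(T,\alpha)).
\]
Both are mixtures over $c\in(0,b]$ of the corresponding products,
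because $\e^{-t}(b-t)$ and $b-t$ decrease to $0$ on $[0,b]$.
Their difference has the required sign.

For $K=m$ we have $T=\min_i\alpha_i$, and we take
\[
  \mu:=\e^{-\Sigma},
  \qquad
  \nu:=\e^{-\Sigma-\alpha}\e^{\min(T,\alpha)}.
\]
Here $\nu$ is a mixture of the products corresponding to $q'(t)=\e^{-t}1_{\{t\ge c\}}$, $c\in[0,b]$.
We have $\nu=\mu$ for $\alpha\le T$ and $\nu<\mu$ for $\alpha>T$.
So $D=0$ almost everywhere on $\{\alpha>T\}$.
Then $D\le0$ almost everywhere,
and validity for the uniform distribution on $[0,b]$ forces $D=0$ almost everywhere.

For the remaining values of $K$, the ICP is inadmissible over $\mathcal{L}$
by Theorem~\ref{thm:concave}.
\qed

\end{document}
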